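# OPTIMAL NEWTON-LIKE METHODS WITH ONE EVALUATION PER STEP FOR OPERATORS WITH GENERALIZED HÖLDER DERIVATIVE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast an equation $f(x)=0$ in $\mathbb R^d$ can be solved from values of $f$ alone, when $f'$ has a concave modulus of continuity $\omega$ and the initial data satisfy a Kantorovich-type smallness condition. We construct a Newton-like method with one evaluation per step whose errors are majorized by the recurrence $t_{n+1}=C\,\omega(t_{n-d})\,t_n$. We prove that no deterministic algorithm improves on this recurrence, except in the constant $C$. For Hölder exponent $\theta$, the optimal R-order is therefore the positive root of $\tau^{d+1}=\tau^d+\theta$. A variant which does not use $\omega$ attains this order for every $\theta$, and it converges locally Q-superlinearly at every regular zero of a $C^1$ operator. Finally, for analytic operators close to the identity, we show that the optimal efficiency of deterministic algorithms is asymptotic to $(\log d)/d$, and to $(2\log d)/d$ if the components of $f$ may be evaluated separately.

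**Key Words and Phrases:** Newton-like approximations, generalized Hölder conditions, secant method, maximal order, efficiency.

**Mathematics Subject Classification:** 65H10, 65J15, 65Y20.

## 1. Introduction

Let $f$ be a continuously differentiable operator. A Newton-like method for the equation $f(x)=0$ is an iteration

$$x_{n+1}=x_n-A_n^{-1}f(x_n),\qquad n\ge0, \tag{1}$$

in which $A_n$ takes the place of $f'(x_n)$.

In 1987, Yamamoto [20] majorized (1) by a scalar sequence under Lipschitz hypotheses. Argyros [2] and Cianciaruso [9] later obtained scalar majorants under the generalized Hölder condition

$$\|f'(x)-f'(y)\|\le\omega(\|x-y\|). \tag{2}$$

In these papers the operators $A_n$ are given. The usual reason for using (1), however, is that only values of $f$ are available. We ask which majorant is the best possible when the $A_n$ must be built from those values. We work in $\mathbb R^d$, in exact arithmetic, and all algorithms are deterministic.

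For $0<\theta\le1$, let $\tau_d(\theta)$ be the positive root of $\tau^{d+1}=\tau^d+\theta$, and put $\tau_d=\tau_d(1)$.

The secant method of Wolfe [19] and Barnes [3] uses one evaluation per step. For Lipschitz $f'$ it has R-order at least $\tau_d$, provided that its steps remain uniformly linearly independent (see [16, Chapter 11] and the analysis of Jankowska [14]). The method does not guarantee this proviso. Powell [18], Polak [17], and Gragg and Stewart [11] enforce independence by special steps or additional evaluations. Griewank, Schlenkrich and Walther [13] reach the order $\tau_d$ without an independence assumption, but they use products with the transpose of $f'$.

Broyden's method needs neither independence nor derivatives. For Lipschitz $f'$ it is Q-superlinear [8], [15] and $2d$-step quadratic [10]. For $d\ge2$, the Q-superlinear convergence theorems known to us for methods of this kind all restrict the modulus; a recent one, for minimization, uses a square Dini condition [1]. Without such a restriction, Griewank [12] proved R-superlinear convergence of the BFGS method.

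As for lower bounds, Brent, Winograd and Wolfe [6] proved that for $d=1$ the order per evaluation cannot exceed $2$. Brent [4], [5] studied the efficiency problem for systems. Building on Brown's method [7], he obtained efficiency asymptotic to $(2\log d)/d$ by evaluating components separately. We know of no matching lower bounds for unrestricted algorithms in dimension $d$.

In Section 2 we give a method of the form (1), with one evaluation and $O(d^2)$ operations per step. Under a smallness condition at $x_0$, it is majorized by $t_{n+1}=C\omega(t_{n-d})t_n$. Each step aims at a small prescribed residual instead of zero, and this keeps the steps independent at no cost in evaluations.

In Section 3 we remove the need to know $\omega$. The resulting method is locally Q-superlinear at every regular zero of a $C^1$ operator, and it has R-order at least $\tau_d(\theta)$ whenever $f'$ is $\theta$-Hölder.

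In Section 4 we prove that the same recurrence, with a smaller constant, is a lower bound for every algorithm, whatever its memory and arithmetic cost. Hence, for every concave modulus, the method of Section 2 needs the least possible worst-case number of evaluations up to a factor $1+o(1)$.

In Section 5 we show that even for entire operators no order above $\tau_{d-1}$ can be guaranteed, and that Brent's efficiency is asymptotically optimal as $d\to\infty$.

## 2. Convergence of the Newton-like approximations under generalized Hölder conditions

Norms are Euclidean and balls are closed. A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(t)>0$ for $t>0$. Thus $\omega(\lambda t)\le\lambda\omega(t)$ for $\lambda\ge1$.

We assume that an invertible approximation of $f'(x_0)$ is given and that $f$ has been multiplied by its inverse, so that the approximation is $I$. We put $a=\|f(x_0)\|>0$ and

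$$\gamma=\frac1{8\sqrt d},\qquad \varepsilon_d=\frac1{1280\,d^{3/2}}.$$

If $0<C\omega(a)<1$, we define the decreasing null sequence $t_n=t_n(C)$ by

$$t_n=a\quad(n\le0),\qquad t_{n+1}=C\,\omega(t_{n-d})\,t_n\quad(n\ge0). \tag{3}$$

A sequence $x_n\to x_*$ has *R-order at least* $\tau$ if $\liminf_n\big(\log(1/\|x_n-x_*\|)\big)^{1/n}\ge\tau$.

**The method.** Choose an orthonormal basis $e_0,\dots,e_{d-1}$ with $e_0=f(x_0)/a$. We store $d$ pairs $(u_j,v_j)$, initially equal to $(e_j,e_j)$. The subscripts of basis vectors and pairs are read modulo $d$. Some indices $n$ will be called *good* and the others *bad*; the index $0$ is good.

At step $n$, put $r_n=\|f(x_n)\|$. If $r_n=0$ we stop, and all later approximations equal $x_n$. Otherwise, let $g_n$ be the number of good indices in $\{0,\dots,n\}$, and let $H_n$ be the matrix with $H_nv_j=u_j$ for all $j$. Then do the following.

1. Choose $\delta_n\in(0,\gamma]$ and set
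$$b_n=\delta_nr_ne_{g_n},\qquad x_{n+1}=x_n-H_n\big(f(x_n)-b_n\big). \tag{4}$$
2. Evaluate $f(x_{n+1})$ and put $\mu_n=\|f(x_{n+1})-b_n\|/r_n$. The index $n+1$ is good if $\mu_n\le\gamma\delta_n$.
3. If $n$ is good, replace the pair with number $g_n-1$ by
$$\left(\frac{x_n-x_{n+1}}{r_n},\ \frac{f(x_n)-f(x_{n+1})}{r_n}\right).$$

This is an iteration (1), with $A_n^{-1}=H_n\big(I-b_nf(x_n)^T/r_n^2\big)$. We have $H_n=UV^{-1}$, where $U$ and $V$ have columns $u_j$ and $v_j$. At most one column of each changes in a step, so by the Sherman–Morrison formula a step costs $O(d^2)$ operations.

Put $J_n=\int_0^1f'(x_n+\lambda(x_{n+1}-x_n))\,d\lambda$. Every stored pair satisfies $v_j=M_ju_j$, where $M_j=I$ for an initial pair and $M_j=J_k$ for a pair created at step $k$. For a matrix $J$, let $\Delta_n(J)=\max_j\|M_j-J\|$, the maximum being over the pairs which define $H_n$.

**Lemma 2.1.** *Suppose that $f$ is of class $C^1$ on $B(x_0,3a)$ and that*

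$$\|f'(x)-I\|\le\varepsilon_d\qquad\text{on }B(x_0,3a). \tag{5}$$

*For any choice of the $\delta_n$, the approximations (4) are well defined and converge to the unique zero $x_*$ of $f$ in this ball. Moreover $r_n/2\le\|x_n-x_*\|\le2r_n$, and*

$$\|JH_n-I\|\le4\sqrt d\,\Delta_n(J)\quad\text{for every matrix }J, \tag{6}$$

$$\mu_n\le5\sqrt d\,\Delta_n(J_n)\le\gamma^2/2, \tag{7}$$

$$r_{n+1}\le(\delta_n+\mu_n)r_n\le2\gamma r_n\le r_n/4. \tag{8}$$

**Proof.** We use induction, adding the assertion that all stored pairs satisfy $\|v_j-e_j\|\le4\gamma$.

If this holds at step $n$, then $V$ differs from an orthogonal matrix by at most $4\gamma\sqrt d=1/2$, so $\|V^{-1}\|\le2$. Also $\|v_j\|\le3/2$, and hence $\|u_j\|\le2$ by (5). The columns of $JU-V$ are $(J-M_j)u_j$, so the identity $JH_n-I=(JU-V)V^{-1}$ gives (6).

Taking $J=I$, we see that $H_n$ is invertible and that $\|x_{n+1}-x_n\|\le2r_n\le2a\,4^{-n}$. Thus $x_{n+1}\in B(x_0,8a/3)$. Next,

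$$f(x_{n+1})-b_n=(I-J_nH_n)\big(f(x_n)-b_n\big).$$

Since $\|f(x_n)-b_n\|\le9r_n/8$ and $\Delta_n(J_n)\le2\varepsilon_d$, we obtain (7), and then (8).

If $n\ge1$ is good, then $\|f(x_n)-b_{n-1}\|\le\gamma\|b_{n-1}\|$ and $g_{n-1}=g_n-1$. Therefore $\|f(x_n)/r_n-e_{g_n-1}\|\le2\gamma$, which is also true for $n=0$. By (8), the new vector $v$ is within $4\gamma$ of $e_{g_n-1}$. This completes the induction.

The sequence $(x_n)$ is Cauchy and $r_n\to0$, so its limit is a zero. Uniqueness and the bounds for $\|x_n-x_*\|$ follow from (5). $\square$

Let $\mathcal K(\omega,a)$ be the class of $C^1$ operators on $B(x_0,3a)$ which satisfy (2), $\|f(x_0)\|=a$ and $\|f'(x_0)-I\|\le\omega(a)$. We put $r_n=a$ for $n<0$.

**Theorem 2.2.** *Let $f\in\mathcal K(\omega,a)$, where $\omega(a)\le\varepsilon_d/4$, and choose $\delta_n=160\,d\,\omega(r_{n-d})$. Then the approximations (4) converge to the unique zero $x_*\in B(x_0,3a)$, and for all $n\ge0$*

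$$r_{n+1}\le180\,d\,\omega(r_{n-d})\,r_n,\qquad \|x_n-x_*\|\le2\,t_n(180d). \tag{9}$$

**Proof.** On the ball we have $\|f'(x)-I\|\le\omega(3a)+\omega(a)\le4\omega(a)$, so (5) holds. As long as the residuals decrease, $\delta_n\le40d\varepsilon_d\le\gamma$. Hence Lemma 2.1 applies at every step.

Suppose that $0,\dots,n$ are good. The pairs which define $H_n$ then come from the steps $k$ with $\max\{0,n-d\}\le k<n$, and initial pairs remain only if $n<d$. All $x_k$ with $k\ge\max\{0,n-d\}$ lie in $B(x_*,2r_{n-d})$. Consequently $\Delta_n(J_n)\le4\omega(r_{n-d})$, and (7) gives

$$\mu_n\le20\sqrt d\,\omega(r_{n-d})=\gamma\delta_n.$$

So $n+1$ is good, and $r_{n+1}\le(1+\gamma)\delta_nr_n$. This gives the first inequality in (9). By monotonicity of $\omega$ it implies $r_n\le t_n(180d)$, and the second follows. $\square$

**Remark.** Let $\omega(t)=Kt^\theta$. The positive numbers $\log(a/t_n)-\theta^{-1}\log(C\omega(a))$ satisfy the recurrence $y_{n+1}=y_n+\theta y_{n-d}$. Comparing them with multiples of its solution $\tau_d(\theta)^n$, we get

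$$\log(1/t_n)\asymp\tau_d(\theta)^n\qquad(n\to\infty). \tag{10}$$

Thus the method has R-order at least $\tau_d(\theta)$.

If instead $\omega(t)=(\log(1/t))^{-\alpha}$ near $0$, with $\alpha>0$, then $\log t_{n+1}/\log t_n\to1$, so $\omega(t_{n-d})/\omega(t_n)\to1$. In this case (3) is, up to a constant, the usual estimate $t_{n+1}=C\omega(t_n)t_n$ for Newton's method with exact derivatives.

## 3. Convergence of the Newton-like approximations when the modulus is unknown

We now let the method estimate a Hölder exponent. Let $m_n$ be the step at which the oldest pair defining $H_n$ was created, with $m_n=0$ while an initial pair remains. Put $\vartheta_0=1$ and

$$\delta_n=\gamma\Big(\frac{r_{m_n}}a\Big)^{\vartheta_n},\qquad
\log\vartheta_{n+1}=\log\vartheta_n+\begin{cases}1/(n+1)&\text{if $n+1$ is good,}\\ -1/\sqrt{n+1}&\text{if $n+1$ is bad.}\end{cases} \tag{11}$$

**Theorem 3.1.** *Let $f$ be of class $C^1$ and satisfy (5). Then the method (4), (11) either reaches $x_*$ in finitely many steps or has the following properties.*

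(a) *$\|x_{n+1}-x_*\|/\|x_n-x_*\|\to0$ and $A_n\to f'(x_*)$.*

(b) *If $f'$ is Hölder continuous near $x_*$ with exponent $\theta\in(0,1]$, the R-order is at least $\tau_d(\theta)$.*

**Proof.** Suppose that the method does not stop. Put $L_n=\log(a/r_n)$ and $\Lambda_n=\vartheta_nL_{m_n}$, so that $\delta_n=\gamma\exp(-\Lambda_n)$. The sequences $L_n$ and $m_n$ are nondecreasing, and $L_n\to\infty$.

(a) There are infinitely many good indices. Otherwise $m_n$ would be eventually constant and $\vartheta_n\to0$. Then $\delta_n\to\gamma$, and by (7) all large indices would be good.

The pairs are replaced cyclically, so $m_n\to\infty$. The continuity of $f'$, together with (6) and (7), now gives $H_n\to f'(x_*)^{-1}$ and $\mu_n\to0$.

If there are finitely many bad indices, then $\vartheta_n\to\infty$ and $\Lambda_n\to\infty$. Suppose that there are infinitely many. When $n+1$ is bad, we have

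$$\Lambda_n>\log(\gamma^2/\mu_n) \tag{12}$$

and $\Lambda_{n+1}\ge\Lambda_n/3$. When $n+1$ is good, $\Lambda_{n+1}\ge\Lambda_n$. Since $\mu_n\to0$, we again obtain $\Lambda_n\to\infty$. Hence $\delta_n\to0$, and (a) follows from (8) and the formula for $A_n^{-1}$.

(b) By (7), there is a constant $K$ such that $\mu_n\le K\exp(-\theta L_{m_n})$ for large $n$. So (12) gives $\vartheta_n\ge\theta-o(1)$ when $n+1$ is bad. The sequence $\vartheta_n$ decreases only at these steps, and by factors tending to $1$. It tends to infinity if there are finitely many such steps. In either case $\liminf\vartheta_n\ge\theta$.

Let $\beta_n$ be the number of bad indices not exceeding $n$. By (11),

$$\log\vartheta_n\le1+\log n-\beta_n/\sqrt n .$$

The left side is bounded below, so $\beta_n=O(\sqrt n\log n)=o(n)$.

Fix $0<\theta'<\theta$ and put $\tau=\tau_d(\theta')$. If $n$ is large and $n-d,\dots,n+1$ are all good, then $m_n=n-d$ and $r_{n+1}\le(1+\gamma)\delta_nr_n$. Thus

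$$L_{n+1}\ge L_n+\theta'L_{n-d}. \tag{13}$$

The sequence $Y_n=\min_{0\le i\le d}\tau^iL_{n-i}$ is nondecreasing and eventually positive. Since $1+\theta'\tau^{-d}=\tau$, inequality (13) implies $Y_{n+1}\ge\tau Y_n$. It fails for only $o(n)$ of the first $n$ indices, so $L_n\ge Y_n\ge\tau^{\,n-o(n)}$. Letting $\theta'\to\theta$ proves (b). $\square$

**Remark.** Let $x_*$ be a zero of a $C^1$ operator with $f'(x_*)$ invertible. After our normalization, (5) holds whenever the initial point and matrix are close enough to $x_*$ and $f'(x_*)$. Thus (a) gives local Q-superlinear convergence under the smoothness assumption of the classical theorem for Newton's method.

## 4. Optimality of the error bounds

By an *algorithm* we mean a point $x_0$ together with an arbitrary sequence of rules

$$x_n=\Phi_n\big(f(x_0),\dots,f(x_{n-1})\big)\in\mathbb R^d,\qquad n\ge1. \tag{14}$$

The rules may depend on $\omega$ and $a$.

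As in [6], we modify $f$ repeatedly without changing the values already observed. The geometric fact we use is that any $d$ points lie on a hyperplane, and the zero can be moved away from that hyperplane.

**Theorem 4.1.** *There is an absolute constant $c_0\in(0,1/10]$ with the following property. Let $\omega$ be a modulus and let $\omega(a)\le1$. For every algorithm (14) there is $f\in C^1(\mathbb R^d,\mathbb R^d)$ satisfying (2) and*

$$\|f(x_0)\|=a,\qquad f'(x_0)=I,\qquad \|f'(x)-I\|\le1/2\quad\text{on }\mathbb R^d,$$

*whose unique zero $x_*$ satisfies*

$$\|x_n-x_*\|\ge\tfrac12\,t_n(c_0/d)\qquad\text{for all }n\ge0. \tag{15}$$

**Proof.** Put $c=c_0/d$ and $t_n=t_n(c)$, so that $t_{n+1}\le t_n/10$ for $n\ge0$. The letter $K$ denotes absolute constants, independent of $c_0$.

We construct smooth operators $f_n$, points $z_n$, and affine functions $\ell_n$ with gradient of norm one, such that:

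- $f_n(z_n)=0$ and $\|f_n'-I\|\le1/2$;
- the algorithm applied to $f_n$ begins with $x_0,\dots,x_n$;
- $\ell_n(x_k)=0$ for $\max\{0,n-d+1\}\le k\le n$, and $\ell_n(z_n)\ge t_n$.

We start with any $z_0$ at distance $a$ from $x_0$, and with $f_0(x)=x-z_0$ and $\ell_0(x)=\langle x-x_0,z_0-x_0\rangle/a$.

*The inductive step.* Let $x_{n+1}$ be the next point produced for $f_n$. Choose $\ell_{n+1}$ vanishing at the required points, of which there are at most $d$, and choose its sign so that $\ell_{n+1}(z_n)\ge0$. Put $z_{n+1}=z_n+t_{n+1}\nabla\ell_{n+1}$. For $0\le k\le n+1$ we then have

$$\|z_{n+1}-x_k\|\ge\ell_k(z_{n+1})\ge t_k-\sum_{i>k}t_i\ge\tfrac89t_k. \tag{16}$$

Fix a smooth radial function $\chi$, with profile independent of $d$, which equals $1$ for $\|x\|\le1/4$ and $0$ for $\|x\|\ge1/2$. Write $z=z_{n+1}$ and $\lambda(x)=\ell_n(x)/\ell_n(z)$, and define

$$h_n(x)=\chi\Big(\frac{x-z}{t_{n-d}}\Big)\lambda(x)-\frac{\omega(t_n)}{\omega(t_{n-d})}\,\chi\Big(\frac{x-z}{t_n}\Big)\big(\lambda(x)-1\big).$$

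The second term will prevent the derivatives of the corrections from accumulating when $\omega$ tends to zero slowly.

We have $h_n(z)=1$ and $h_n(x_k)=0$ for $k\le n$. Indeed, the second term vanishes at $x_k$ by (16). The first vanishes by (16) if $k\le n-d$, and because $\lambda(x_k)=0$ otherwise. Also $h_n=0$ near $x_0$. Set

$$p_n(x)=h_n(x)\,f_n(z_{n+1}),\qquad f_{n+1}=f_n-p_n. \tag{17}$$

Then $f_{n+1}(z_{n+1})=0$, and the values at $x_0,\dots,x_n$ are unchanged. It remains to bound $f_{n+1}'$.

*Estimates for one correction.* We have $\|f_n(z)\|\le2t_{n+1}=2c\,\omega(t_{n-d})t_n$ and $\|\nabla\lambda\|\le2/t_n$. For $\varrho\ge t_n$, both $|\lambda|$ and $|\lambda-1|$ are at most $3\varrho/t_n$ on $B(z,\varrho)$. Hence the summand of $p_n$ with cutoff scale $\varrho\in\{t_{n-d},t_n\}$ has first derivative bounded by $Kc\,\omega(\varrho)$ and second derivative bounded by $Kc\,\omega(\varrho)/\varrho$. Concavity gives $\omega(\varrho)\min\{1,s/\varrho\}\le\omega(s)$ for all $s\ge0$. Therefore

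$$\|p_n'(x)\|\le Kc\,\omega(t_{n-d}),\qquad\|p_n'(x)-p_n'(y)\|\le Kc\,\omega(\|x-y\|). \tag{18}$$

Call $x$ *inner* for $n$ if $\|x-z_{n+1}\|\le t_n/4$, *outer* if $\|x-z_{n+1}\|\ge t_{n-d}/2$, and *intermediate* otherwise. At outer points $p_n'=0$. At inner points $p_n'$ is a constant matrix of norm at most

$$\sigma_n=4c\big(\omega(t_{n-d})-\omega(t_n)\big).$$

These bounds telescope:

$$\sum_{n\ge N}\sigma_n\le4cd\,\omega(t_{N-d}). \tag{19}$$

*Estimates for the sum.* A point $x$ is intermediate for at most $d+1$ indices. To see this, let $x$ be intermediate for some $n'\ge n+d+1$. Then

$$\|x-z_{n+1}\|<t_{n+1}/2+\sum_{i\ge n+2}t_i<t_n/4,$$

so $x$ is inner for $n$. By (18) and (19), the corrections constructed so far satisfy

$$\sum_{n\ge N}\|p_n'(x)\|\le Kc_0\,\omega(t_{N-d})\qquad(x\in\mathbb R^d,\ N\ge0). \tag{20}$$

For small $c_0$, the case $N=0$ gives $\|f_{n+1}'-I\|\le1/2$. The induction is complete.

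By (20), the derivatives $f_n'$ converge uniformly, and $f_n(x_0)$ does not depend on $n$. So $f_n$ converges, uniformly on bounded sets, to a $C^1$ operator $f$ with $\|f(x_0)\|=a$, $f'(x_0)=I$ and $\|f'-I\|\le1/2$. Its zero is $x_*=\lim z_n$. The algorithm applied to $f$ produces $(x_n)$, and (16) gives (15).

To verify (2), fix $x\ne y$ and put $s=\|x-y\|$. At most $2(d+1)$ indices have $x$ or $y$ as an intermediate point. By (18), they contribute at most $Kc_0\omega(s)$ to $\sum_n\|p_n'(x)-p_n'(y)\|$. Any other index contributes zero, unless one point is inner and the other outer. In that case $t_{n-d}\le4s$ and the contribution is at most $\sigma_n$. By (19), these contributions total at most $4c_0\omega(4s)\le16c_0\omega(s)$. Thus (2) holds if $c_0$ is small enough. $\square$

By (10), no algorithm can guarantee an R-order above $\tau_d(\theta)$ under a Hölder condition with exponent $\theta$. The single method of Section 3 therefore has the optimal order for all $\theta\in(0,1]$.

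For an arbitrary modulus, the gap between the constants in (9) and (15) has no effect on the leading term of the cost.

**Corollary 4.2.** *Let $\omega(a)\le\varepsilon_d/4$. Let $N(\eta)$ be the least $n$ for which some algorithm guarantees $\|x_n-x_*\|\le\eta$ on $\mathcal K(\omega,a)$. Let $N^*(\eta)$ be the corresponding number for the method of Theorem 2.2. Then $N^*(\eta)/N(\eta)\to1$ as $\eta\to0$.*

**Proof.** Put $C=180d$, $c=c_0/d$, $T_n=t_n(C)$ and $t_n=t_n(c)$. Call $(m,n)$ *ordered* if $T_{m-i}\le t_{n-i}$ for $0\le i\le d$. Fix an integer $p\ge1$, and choose $m_0\ge0$ such that $T_{m+1}\le(c/C)^pT_m$ for $m\ge m_0$.

Let $(m,n)$ be ordered, with $m\ge m_0$ and $n\ge0$. Induction on $i=0,\dots,p$, using (3), shows that $(m+1+i,n+i)$ is ordered and that

$$T_{m+1+i}\le(c/C)^{p-i}\,t_{n+i}.$$

Starting from the ordered pair $(m_0,0)$, we get $T_{m_0+k(p+1)}\le t_{kp}$ for all $k\ge0$.

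Theorem 4.1 gives $t_{N(\eta)}\le2\eta$; in particular $N(\eta)\to\infty$. Since $T_{m+1}\le T_m/4$, Theorem 2.2 now yields

$$N(\eta)\le N^*(\eta)\le m_0+1+(p+1)\lceil N(\eta)/p\rceil .$$

Let $\eta\to0$ and then $p\to\infty$. $\square$

## 5. Optimal efficiency for analytic operators

In this section $x_0=0$. For $0<\varepsilon\le1/2$, let $\mathcal E_\varepsilon$ be the class of entire maps $f:\mathbb C^d\to\mathbb C^d$ which are real on $\mathbb R^d$ and satisfy $\|f(x)-x\|\le\varepsilon$ for complex $x$ with $\|x\|\le2$. By Cauchy's estimate, $\|f'-I\|\le\varepsilon$ on the unit ball. So $f$ has a unique real zero $x_*$ in that ball, and $\|x_*\|\le\varepsilon$.

**Theorem 5.1.** *For every algorithm (14) and every $\varepsilon$, there are $f\in\mathcal E_\varepsilon$ and $K>0$ such that*

$$\|x_n-x_*\|\ge\exp(-K\tau_{d-1}^{\,n})\qquad\text{for all }n\ge0.$$

**Proof.** We repeat the construction of Theorem 4.1, with a small $a=\kappa\le1/10$ and with

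$$t_0=\kappa,\qquad t_{n+1}=\kappa^{(n+1)^2}\prod_{0\le j\le n/d}t_{n-jd},\qquad h_n(x)=\prod_{0\le j\le n/d}\frac{\ell_{n-jd}(x)}{\ell_{n-jd}(z_{n+1})}.$$

The inductive bound on $f_n'$ is replaced by the requirement $f_n\in\mathcal E_\varepsilon$. Inequality (16) remains valid, and all $z_n$ lie in the unit ball. The polynomial $h_n$ vanishes at $x_0,\dots,x_n$ and equals $1$ at $z_{n+1}$.

For complex $x$ with $\|x\|\le\varrho$, the factor of $h_n$ containing $\ell_k$ has modulus at most $(2\varrho+3)/t_k$. The corrections (17) therefore satisfy

$$\|p_n(x)\|\le2\kappa^{(n+1)^2}(2\varrho+3)^{n+1}.$$

For small $\kappa$, all $f_n$ belong to $\mathcal E_\varepsilon$ and converge locally uniformly to some $f\in\mathcal E_\varepsilon$. As before, $\|x_n-x_*\|\ge t_n/2$.

The number $\tau=\tau_{d-1}$ satisfies $\sum_{j\ge0}\tau^{-1-jd}=1$. Hence $Y_n=\max_{0\le k\le n}\tau^{-k}\log(1/t_k)$ satisfies

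$$Y_{n+1}\le Y_n+(n+1)^2\tau^{-n-1}\log(1/\kappa).$$

So $(Y_n)$ is bounded, which proves the theorem. $\square$

For $d=1$ we recover the bound $\tau_0=2$ of [6].

We finally consider *componentwise algorithms*, as in [4], [5], [7]. Such an algorithm repeatedly chooses a real point $x$ and an index $i$, on the basis of the previous answers, and receives the component $f^i(x)$. After $N$ answers it names an approximation $\hat x_N$. It has *efficiency at least* $E$ on $f$ if

$$\|\hat x_N-x_*\|\le\exp\big(-\exp((E-o(1))N/d)\big)\qquad(N\to\infty).$$

For an algorithm (14) we use the same definition, with $x_n$ in place of $\hat x_N$ and $n$ in place of $N/d$.

Let $E_{\rm full}(d)$ be the supremum of the efficiencies that an algorithm (14) can guarantee on some class $\mathcal E_\varepsilon$. Define $E_{\rm comp}(d)$ in the same way for componentwise algorithms.

**Theorem 5.2.** *For all $d\ge1$ we have $\log\tau_d\le E_{\rm full}(d)\le\log\tau_{d-1}$. As $d\to\infty$,*

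$$E_{\rm full}(d)\sim\frac{\log d}{d},\qquad E_{\rm comp}(d)\sim\frac{2\log d}{d}.$$

**Proof.** The bounds for $E_{\rm full}$ follow from Theorems 3.1 and 5.1. The equation $\tau_d^{\,d}(\tau_d-1)=1$ gives $\log\tau_d\sim(\log d)/d$.

*Lower bound for $E_{\rm comp}$.* This is due to Brent [5]; we give a short version of the Brown–Brent construction. Fix $k\ge1$ and let $\varepsilon$ be small. In this part, constants depend only on $d$ and $k$.

Suppose that $\|x-x_*\|\le t$, with $t\le\varepsilon$ known. Let $q_1,\dots,q_d$ initially be the coordinate vectors. For $i=1,\dots,d$ in turn, compute

$$\alpha_j=\big(f^i(x+tq_j)-f^i(x)\big)/t\qquad(j\ge i),$$

replace $q_i$ by $q_i/\alpha_i$, and then replace $q_j$ by $q_j-\alpha_jq_i$ for $j>i$. This takes $d(d+3)/2$ answers. Since $f'$ is close to $I$, the pivots are close to $1$ and the matrix $Q=[q_1,\dots,q_d]$ stays close to $I$. At the end, $f'(x_*)Q$ is unit lower triangular up to $O(t)$.

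A sweep $y\leftarrow y-f^i(y)q_i$, $i=1,\dots,d$, is thus forward substitution up to a relative error $O(t)$. Starting from $y=x$, $k$ sweeps give an error at most $Kt^{k+1}$, and we repeat the cycle with this new bound. The efficiency is at least $2\log(k+1)/(d+2k+3)$. For $k=\lfloor d/\log d\rfloor$ this is $(2+o(1))(\log d)/d$.

*Upper bound for $E_{\rm comp}$.* Let $d$ be large, fix an algorithm, and put

$$s=\lfloor d/\log d\rfloor,\qquad W=\lfloor(d-2s)^2/(2s)\rfloor .$$

We group the queries into *rounds* of $s$ queries, and the rounds into *epochs* of $W$ rounds. The construction rests on two observations.

First, let $\nu_i$ be the number of queries of component $i$ made so far in the current epoch. Call a nonempty set $S\subset\{1,\dots,d\}$ *free* if $\nu_i\le|S|-2s$ for all $i\in S$. A free set always exists. Otherwise the $j$-th smallest $\nu_i$ would exceed $j-2s$ for every $j$, and so $\sum_i\nu_i>(d-2s)^2/2\ge sW$. A union of free sets is free, so there is a largest one. It has at least $2s$ elements, and it can only shrink during an epoch.

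Second, call a real polynomial *normalized* if the absolute values of its coefficients sum to $1$. There is $c=c(d)\in(0,1)$ with the following property. Given at most $d+1$ normalized polynomials of degree at most $3$, in the variables indexed by a set $M$, there is a vector $v$ supported in $M$, with $\|v\|\le1$, such that all of them have modulus at least $c$ on $B(v,c)$. Indeed, the maximum over such $v$ of their least modulus is a positive continuous function on the compact set of these families, and the polynomials are uniformly Lipschitz on $B(0,2)$.

The classes $\mathcal E_\varepsilon$ are nested, so we may assume $\varepsilon\le c/8$. For a small $\kappa\le c/16$, put

$$t_0=1,\qquad t_{k+1}=\kappa^{(k+1)^2}\,t_k\prod_{1\le j\le k/W}t_{jW}^3. \tag{21}$$

We construct $f_k\in\mathcal E_\varepsilon$ with zeros $z_k$, starting from $f_0(x)=x$ and $z_0=0$.

Answer the queries of round $k+1$ with $f_k$. Let $S$ and $S'$ be the largest free sets before and after this round, both for the epoch containing it. Let $M$ consist of the elements of $S$ not queried in the round. Then $|M|\ge|S|-s\ge s$.

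We choose normalized polynomials in the coordinates of $(x-z_k)/t_{k+1}$ indexed by $M$, and regard them as functions of $x$.

- For each $i\in S'$, choose $\ell_{k+1,i}$ of degree at most $1$, vanishing at all points where component $i$ has been queried in this epoch. This is possible because $\nu_i\le|S'|-2s\le|M|$.
- If the round ends epoch $j$, also choose $P_j$ of degree at most $3$, vanishing at all query points and all approximations of that epoch. This is possible because $2sW\le d^2<\binom{s+3}3$.

Take $v$ from the second observation for these polynomials, and put $w=t_{k+1}v$. By the contraction principle there is $z_{k+1}$ with

$$f_k(z_{k+1})=w,\qquad\|z_{k+1}-z_k\|\le2t_{k+1},\qquad\|z_{k+1}-z_k-w\|\le2\varepsilon t_{k+1}.$$

The later moves of the zero total at most $4\kappa t_{k+1}$, and $2\varepsilon+4\kappa\le c/2$. Hence

$$\text{the polynomials of round $k+1$ have modulus}\ge c\text{ on }B(z_m,ct_{k+1}/2)\text{ for all }m\ge k+1. \tag{22}$$

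For $i\in M$, put

$$h_i=\ell_{k,i}\prod_{1\le j\le k/W}P_j,\qquad f^i_{k+1}=f^i_k-w^i\,\frac{h_i}{h_i(z_{k+1})},$$

where the factor $\ell_{k,i}$ is omitted in the first round of an epoch. Leave the other components unchanged. Since $w$ is supported in $M$, we have $f_{k+1}(z_{k+1})=0$. No previous answer changes, because $h_i$ vanishes wherever component $i$ has been queried.

By (22) for the earlier rounds, $|h_i(z_{k+1})|\ge c^{k+1}$. On the complex ball $\|x\|\le\varrho$, a polynomial of degree at most $q$ chosen in round $m$ is bounded by $((\varrho+1)/t_m)^q$. So (21) gives

$$\|f_{k+1}(x)-f_k(x)\|\le\kappa^{(k+1)^2}\big((\varrho+1)^3/c\big)^{k+1}.$$

For small $\kappa$, all $f_k$ therefore belong to $\mathcal E_\varepsilon$. They converge locally uniformly to some $f\in\mathcal E_\varepsilon$, which is consistent with all the answers and has the zero $x_*=\lim z_k$.

If the $N$-th query belongs to epoch $j$, then $P_j(\hat x_N)=0$. By (22),

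$$\|\hat x_N-x_*\|\ge ct_{jW}/2,\qquad j=\lceil N/(sW)\rceil .$$

Put $\Sigma_j=\sum_{i=1}^j\log(1/t_{iW})$. From (21), with $d$ and $\kappa$ fixed,

$$\Sigma_{j+1}\le(3W+2)\Sigma_j+O\big((j+1)^2\big).$$

Thus $\log(1/t_{jW})=O((3W+2)^j)$, and the efficiency of the algorithm on $f$ is at most

$$\frac{d\,\log(3W+2)}{sW}.$$

Since $sW\sim d^2/2$ and $\log W\sim\log d$, this is $(2+o(1))(\log d)/d$. $\square$

**Remark.** For fixed $d\ge2$ we have not determined the maximal order for analytic operators. For example, when $d=2$ it lies between $\tau_2=1.4655\ldots$ and $\tau_1=1.6180\ldots$. For operators with Lipschitz derivative it is exactly $\tau_2$, by Theorems 2.2 and 4.1.
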